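# The Critical Bandwidth of Fractional Diffusion Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fractional diffusion maps use a kernel that decays like $r^{-d-\beta}$, and they have been observed to depend only weakly on the bandwidth $h$. We determine exactly how small $h$ may be for $N$ random points on a closed $d$-dimensional manifold. With the usual unit diagonal, the eigenvalues and eigenvectors are consistent if and only if $Nh^d\to\infty$. With the diagonal deleted, they are consistent if and only if $Nh^d\gg\max\{(\log N/N)^{\beta/d},1/N\}$. The bandwidth may therefore be smaller than the spacing of the data by a power of $N$. For $\beta<d$ we also find the spectrum at this threshold. It is the continuum spectrum cut off at an explicit level, and the spurious eigenvectors concentrate on tight clusters of data points whose size is determined by $\beta/d$. Finally, placing the sampling density on the diagonal and rescaling the eigenvalues removes the lower limit on the bandwidth.

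## 1. Introduction

Kernel methods such as diffusion maps [2] estimate an operator on a manifold from $N$ sample points and a bandwidth $h$. Their convergence theory rests on each point having neighbors within distance $h$. For compactly supported and Gaussian kernels, the spectral estimates of [3, 4, 5] require $Nh^d$ to be at least of order $\log N$. Armstrong and Venkatraman [6] reach constant $Nh^d$, down to the percolation threshold, by restricting to the giant component of a Euclidean point cloud.

Antil, Berry and Harlim [1] introduced fractional diffusion maps, which use the kernel $(1+r/h)^{-d-\beta}$ with $0<\beta<2$. In their experiments this kernel was much less sensitive to the bandwidth than the Gaussian. Their analysis is pointwise and assumes that the quadrature error is negligible, so it does not say how far this robustness extends. We ask: *how small can the bandwidth be, and what goes wrong when it is too small?*

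The answer depends on the diagonal of the kernel matrix. With the unit diagonal of [1], the exact condition is $Nh^d\to\infty$ (Theorem 3.4). If the diagonal is deleted, as is done for other reasons in [7, 8], the exact condition is $h/h_c\to\infty$ (Theorem 4.5), where
$$h_c^d=\max\left\{\frac1N\Big(\frac{\log N}{N}\Big)^{\beta/d},\ \frac1{N^2}\right\}.\tag{1.1}$$
Near this threshold almost no point has a neighbor within distance $h$, and the row sums of the kernel matrix do not concentrate. The spectrum converges nevertheless.

Our main result, Theorem 4.4, describes the transition when $\gamma=\beta/d<1$, which includes every case with $d\ge2$. Let $\lambda_k$ be the continuum eigenvalues. If $(h/h_c)^d\to\theta\in(0,\infty)$, then the $k$-th discrete eigenvalue tends to $\min\{\lambda_k,w\}$, where
$$w=\theta\,\frac{\big[\omega_d\,q_{\min}\,\Gamma\big(\tfrac{1+2\gamma}{1+\gamma}\big)\big]^{1+\gamma}}{\gamma\,\max_{n\in\mathbb N}\,n(1-n\gamma)_+^{\gamma}}.\tag{1.2}$$
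Here $\omega_d$ is the volume of the unit ball and $q_{\min}$ is the minimum of the sampling density. The level $w$ is the rate at which the random walk escapes from its deepest traps. Such a trap consists of $n+1$ almost coincident points in an unusually sparse neighborhood, where $n$ attains the maximum in (1.2).

Several ingredients have precedents. Convergence of long-range discrete energies to stable-like forms is studied in [9, 10, 11]. Section 2.2 adapts those ideas, including multiscale Poincaré inequalities. Power-law walks on point processes, with bandwidth comparable to the spacing, are studied in [12], and a mixing transition for exponentially decaying rates is proved in [13]. The closest analogue of our transition is the one between homogenization and localization for independent lattice conductances [14, 15]. In particular, [14, Remark 1.12] points to pairs of sites as the traps of a normalized walk. The Gamma function in (1.2) arises as in Pastur's asymptotics for slowly decaying Poisson potentials [16]. Compactness below a critical level is argued in the manner of Brezis and Nirenberg [17]. To our knowledge, the threshold (1.1) and the limit (1.2) are new.

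Section 2 sets up the problem. Section 3 proves consistency at small bandwidths, and Section 4 treats the critical bandwidth. Section 5 allows estimated distances and densities and works out two examples. Section 6 lists open problems. Technical proofs are collected in Appendix A.

## 2. Notation and preliminaries

### 2.1. Notation

Let $\mathcal M$ be a smooth, closed, connected Riemannian manifold of dimension $d\ge1$, with geodesic distance $\rho$ and volume $dx$. The data $x_1,x_2,\dots$ are independent with a continuous density $q>0$. We write $q_i=q(x_i)$, $\rho_{ij}=\rho(x_i,x_j)$ and $\|v\|_N^2=N^{-1}\sum_{i\le N}v_i^2$.

Fix $0<\beta<2$ and deterministic positive bandwidths $h=h_N\to0$. In the notation of [1], $h=\sqrt\epsilon$. Set
$$\gamma=\frac\beta d,\qquad a=Nh^d,\qquad R=\Big(\frac{\log N}N\Big)^{1/d},\qquad \Theta=\frac a{R^{\beta}}.$$
Thus $h/h_c\to\infty$ means that $\Theta\to\infty$ and $Na\to\infty$. Random limits are in probability unless stated otherwise, and "whp" means with probability tending to one. The constants $c,C$ do not depend on $N$.

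Let $\Phi(s)=(1+s)^{-d-\beta}$ and $m_0=\int_{\mathbb R^d}\Phi(|z|)\,dz$. The kernel matrix is
$$K_{ij}=\Phi(\rho_{ij}/h)\quad(i\ne j),\qquad K_{ii}=\sigma(x_i),$$
where $\sigma$ is either zero or a positive continuous function. The choice in [1] is $\sigma=1$. Following [1], we divide $K_{ij}$ by $q_iq_j$ and normalize the rows to obtain a Markov matrix $H$. Until Section 5 we use the true $\rho$ and $q$.

Let $0=\lambda_0^N<\lambda_1^N\le\cdots$ be the eigenvalues of $h^{-\beta}(I-H)$, with eigenvectors $\varphi_k$. The estimator $-h^{-\beta}\log(1-h^\beta\lambda_k^N)$ of [1] has the same finite limits as $\lambda_k^N$. Define
$$c_{ij}=\frac{(h+\rho_{ij})^{-d-\beta}}{N^2q_iq_j},\qquad \mathcal E_N(v)=\sum_{i<j}c_{ij}(v_i-v_j)^2,\qquad \mu_i=\frac1{Na}\sum_j\frac{K_{ij}}{q_iq_j},\tag{2.1}$$
and let $\mu=\sum_i\mu_i\delta_{x_i}$. The eigenvalue equation reads $\mathcal E_N(\varphi_k,v)=\lambda_k^N\mu(\varphi_kv)$ for all $v$. We take the $\varphi_k$ orthonormal for the stationary distribution, so that $\mu(\varphi_k^2)=\mu(\mathcal M)$.

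The continuum energy is
$$\mathcal E(f)=\frac12\iint\frac{(f(x)-f(y))^2}{\rho(x,y)^{d+\beta}}\,dx\,dy.\tag{2.2}$$
It defines the integral fractional Laplacian, which in general differs from the spectral one (see Section 5.2). Its domain $H^{\beta/2}(\mathcal M)$ embeds compactly in $L^2$ and contains $C^1$ as a dense subspace. For a continuous weight $p>0$, let $\lambda_k(p)$, $k\ge0$, be the eigenvalues of $\mathcal E$ in $L^2(p\,dx)$. Put $\lambda_k=\lambda_k(m_0)$.

**Definition 2.1 (Consistency).** We say that $\varphi_k$ *converges with weight $p$* if $\inf_f\|\varphi_k-f\|_N\to0$, where $f$ ranges over the eigenfunctions for $\lambda_k(p)$ with $\int f^2p=\int p$. The map is *consistent* if, for each fixed $k$, $\lambda_k^N\to\lambda_k$ and $\varphi_k$ converges with weight $m_0$.

### 2.2. The discrete energy

Triangulate $\mathcal M$ and transport dyadic cubes to each simplex by a bi-Lipschitz map. This gives nested partitions $\mathcal Q_\ell$, with $\mathcal Q_0=\{\mathcal M\}$, whose cells have diameter at most $Cr_\ell$ and volume comparable to $r_\ell^d$, where $r_\ell=2^{-\ell}$.

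Let $N(Q)$ be the number of data points in $Q$. By Chernoff's bound there is $L_0\ge1$ such that, with probability $1-O(N^{-2})$,
$$\begin{aligned}&cNr_\ell^d\le N(Q)\le CNr_\ell^d&&(Q\in\mathcal Q_\ell,\ r_\ell\ge L_0R),\\ &N(B(x,r))\le CNr^d&&(x\in\mathcal M,\ r\ge R).\end{aligned}\tag{2.3}$$
The second line follows from the first by covering. Let $P_\ell v$ be the function that equals the empirical average of $v$ on each cell of $\mathcal Q_\ell$.

**Lemma 2.2 (Poincaré inequalities).** *Assume (2.3), and let $\ell_0\le\ell_1$ with $r_{\ell_1}\ge\max\{h,L_0R\}$. For a positive measure $\nu=\sum_i\nu_i\delta_{x_i}$, put*
$$\Sigma(\nu)=\sum_{\ell_0<\ell\le\ell_1}r_\ell^{\beta-d}\max_{Q\in\mathcal Q_\ell}\nu(Q).$$
*Then, for all $v$,*
$$\|v-P_{\ell_1}v\|_N^2\le Cr_{\ell_1}^\beta\mathcal E_N(v),\tag{2.4}$$
$$\nu\big((P_{\ell_1}v)^2\big)\le C\Sigma(\nu)\mathcal E_N(v)+Cr_{\ell_0}^{-d}\nu(\mathcal M)\|v\|_N^2,\tag{2.5}$$
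$$\nu(v^2)\le C\Big(Nr_{\ell_1}^\beta\max_i\nu_i+\Sigma(\nu)\Big)\mathcal E_N(v)+Cr_{\ell_0}^{-d}\nu(\mathcal M)\|v\|_N^2.\tag{2.6}$$

**Lemma 2.3 (Convergence of the energy).** *Almost surely the following hold.*

*(a) $\mathcal E_N(g)\to\mathcal E(g)$ for every $g\in C^1$.*

*(b) If $\mathcal E_N(u_N)+\|u_N\|_N^2$ is bounded along a subsequence, then there are a further subsequence and $f\in H^{\beta/2}$ such that, for every $g\in C^1$,*
$$\|u_N-g\|_N\to\|f-g\|_{L^2(q)},\qquad \mathcal E_N(u_N,g)\to\mathcal E(f,g).$$

Both lemmas are proved in Appendix A. Neither needs a lower bound on $h$, so any failure at small bandwidth must come from the measure $\mu$.

## 3. Consistency at small bandwidths

### 3.1. Degrees and escape rates

Write $\mu^\circ$ for the measure $\mu$ with $\sigma=0$. For a large constant $C_0$, let $D=C_0$ if $a\le N^{-\gamma/2}$, and $D=C_0(a+\log N)$ otherwise. The next lemma is proved in Appendix A.

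**Lemma 3.1 (Degrees).**

*(a) For bounded $g$, we have $\mathbb E\mu^\circ(g)=\int g\,(m_0+o(1))\,dx$ with a uniform $o(1)$, and*
$$\operatorname{Var}\mu^\circ(g)\le C\Big(\frac1N+\frac1{Na}\Big)\int g^2.$$

*(b) Whp, $\sum_{j\ne i}K_{ij}\le D$ for all $i$, and $\mu^\circ(Q)\le C(r_\ell^d+DR^d/a)$ for all $Q\in\mathcal Q_\ell$ with $r_\ell\ge L_0R$.*

*(c) $\mu^\circ(\mathcal M)=O_{\mathbb P}\big((h/\bar h)^\beta\big)$, where $\bar h=\max\{h,N^{-2/d}\}$.*

Weak convergence of $\mu$ does not imply spectral convergence, because an eigenvector can concentrate on a set of vanishing mass. The following definition measures the energy that such concentration costs.

**Definition 3.2 (Escape rate).** The measures $\mu$ have *escape rate at least $w\in(0,\infty]$* if, for every large $A$, there are a constant $C_A$ and random numbers $t_i\in[0,A]$ such that whp:

- (E1) $\sum_i\mu_it_iv_i^2\le(1+1/A)\mathcal E_N(v)+C_A\|v\|_N^2$ for all $v$;
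- (E2) $t_i\ge\min\{w,A\}-1/A$ for all $i$;
- (E3) $\mu\{x_i:t_i<A\}\le1/A$.

Taking $t_i=A$ shows that the escape rate is infinite if, for each $\eta>0$, whp
$$\mu(v^2)\le\eta\,\mathcal E_N(v)+C_\eta\|v\|_N^2\quad\text{for all }v.\tag{3.1}$$

**Lemma 3.3 (Spectral limit).** *Let $p>0$ be continuous. Suppose that $\mu(g)\to\int gp$ for every continuous $g$, and that the escape rate is at least $w$. Then*
$$\min\{\lambda_k(p),w\}-o_{\mathbb P}(1)\le\lambda_k^N\le\lambda_k(p)+o_{\mathbb P}(1).$$
*If $\lambda_k(p)<w$, then $\varphi_k$ converges with weight $p$. If $\lambda_k^N$ tends to a number outside $\{\lambda_j(p)\}_j$, then $\|\varphi_k\|_N\to0$. The same statements hold with $\mu$ and $\lambda_k^N$ replaced by $s_N\mu$ and $\lambda_k^N/s_N$, for any $s_N>0$.*

*Proof.* Every subsequence has a further subsequence along which, almost surely, $\mu\to p\,dx$ weakly and (E1)–(E3) eventually hold for each large integer $A$. Fix such an outcome for which Lemma 2.3 also holds. By the law of large numbers we may assume that $\|f-g\|_N\to\|f-g\|_{L^2(q)}$ for eigenfunctions $f$ and continuous $g$. We extract further subsequences freely.

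The upper bound follows from the min–max principle and Lemma 2.3(a), applied to $C^1$ approximations of the first $k+1$ eigenfunctions.

Let $u_N$ be one of $\varphi_0,\dots,\varphi_k$, rescaled so that $\mu(u_N^2)=1$, and suppose that its eigenvalue tends to $\lambda$. By (E1) and (E2),
$$\mu(v^2)\le C\big(\mathcal E_N(v)+\|v\|_N^2\big).\tag{3.2}$$
Together with (2.4), this bounds $u_N-P_0u_N$ both in $\|\cdot\|_N$ and in $L^2(\mu)$. Hence the constants $P_0u_N$ are bounded, and Lemma 2.3(b) provides a limit $f$.

Put $v=u_N-g$ with $g\in C^1$. Write $\operatorname{Lim}$ for the upper limit as $N\to\infty$ and then $g\to f$ in $H^{\beta/2}$. Lemma 2.3 gives
$$\operatorname{Lim}\|v\|_N=0,\qquad\operatorname{Lim}\mathcal E_N(v)=\lambda-\mathcal E(f).$$
Splitting according to whether $t_i<A$, and using (E3),
$$\mu(|v|)\le A^{-1/2}\mu(v^2)^{1/2}+A^{-1/2}\mu(\mathcal M)^{1/2}\Big(\sum_i\mu_it_iv_i^2\Big)^{1/2}.$$
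By (3.2) and (E1), $\operatorname{Lim}\mu(|v|)\le CA^{-1/2}$ for all large $A$, so this limit is zero. Consequently $\mu(u_Ng')\to\int fg'p$ for every continuous $g'$.

We can now pass to the limit in the eigenvalue equation. This gives $\mathcal E(f,g')=\lambda\int fg'p$ for all $g'\in C^1$, and hence for all $g'\in H^{\beta/2}$. If $\lambda$ is not an eigenvalue, then $f=0$, as claimed.

Let $b=\int f^2p$. Then $\operatorname{Lim}\mu(v^2)=1-b\ge0$ and $\operatorname{Lim}\mathcal E_N(v)=\lambda(1-b)$. By (E1) and (E2),
$$(\min\{w,A\}-1/A)(1-b)\le(1+1/A)\lambda(1-b).$$
If $\lambda<w$, taking $A$ large forces $b=1$. Then $\operatorname{Lim}\mu(v^2)=0$, so inner products of such eigenvectors pass to the limit.

Thus, if $\lim\lambda_k^N<w$, we obtain $k+1$ orthonormal eigenfunctions with eigenvalues at most $\lim\lambda_k^N$. With the upper bound, this gives $\lim\lambda_k^N=\lambda_k(p)$. Finally, $\|u_N-f\|_N\le\|u_N-g\|_N+\|g-f\|_N$ gives the convergence of $\varphi_k$. The proof for $s_N\mu$ is identical. ∎

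### 3.2. Kernels with a positive diagonal

**Theorem 3.4 (Positive diagonal).** *Let $\sigma>0$ and $a/(1+a)\to\alpha\in[0,1]$. Put $p=(1-\alpha)\sigma/q+\alpha m_0$. Then, for each $k$,*
$$\frac{1+a}a\,\lambda_k^N\to\lambda_k(p),$$
*and $\varphi_k$ converges with weight $p$. In particular, for any sequence $h\to0$, the map is consistent if and only if $Nh^d\to\infty$.*

*Proof.* Let
$$\nu=\frac a{1+a}\mu=\frac a{1+a}\mu^\circ+\frac1{(1+a)N}\sum_i\frac{\sigma(x_i)}{q_i^2}\delta_{x_i}.$$
By Lemma 3.1(a), $\nu(g)$ has variance $O(1/N)$ and tends to $\int gp$. It remains to verify (3.1) for $\nu$.

If $h\ge R$, Lemma 3.1(b) gives $\nu_i\le C/N$, which suffices. If $h<R$, it gives $\nu_i\le C\log N/N$ and $\nu(Q)\le C(r_\ell^d+R^d\log N)$. Choose $r_{\ell_1}\in[L_0R,2L_0R)$. The coefficient of $\mathcal E_N$ in (2.6) is then at most
$$Cr_{\ell_0}^\beta+CR^{\min\{\beta,d\}}\log^2N.$$
Taking $\ell_0$ large proves (3.1), and Lemma 3.3 applies.

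If $\alpha=1$, this is consistency. Along a subsequence with $\alpha<1$ we have $p>\alpha m_0$, so $\lambda_1^N\to\alpha\lambda_1(p)<\lambda_1$. ∎

For uniform sampling and $\sigma=1$, the weight $p$ is constant. The eigenvectors then converge to the correct eigenfunctions for *every* sequence $h\to0$, in line with the robustness seen in [1]. For general sampling, the choice $\sigma=q$ has the same effect, and it gives
$$\Big(1+\frac1{m_0Nh^d}\Big)\lambda_k^N\to\lambda_k\qquad\text{for every sequence }h\to0.\tag{3.3}$$

### 3.3. Kernels with zero diagonal

**Theorem 3.5 (Consistency below the spacing).** *If $\sigma=0$ and $h/h_c\to\infty$, then the map is consistent.*

*Proof.* Since $Na\to\infty$, Lemma 3.1(a) gives $\mu(g)\to m_0\int g$. By Lemma 3.3 it suffices to prove (3.1). If $h\ge R$, then again $\mu_i\le C/N$. Assume $h<R$, and apply (2.6) with $r_{\ell_1}\in[L_0R,2L_0R)$.

First note that $D/\Theta\to0$. This is clear when $D=C_0$, and otherwise $D/\Theta\le CR^\beta(1+N^{\gamma/2}\log N)$. Therefore
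$$Nr_{\ell_1}^\beta\max_i\mu_i\le CD/\Theta\to0.$$

It remains to make $\Sigma(\mu)$ small. If $\beta<d$, Lemma 3.1(b) gives, for any $r_{\ell_1}\ge L_0R$,
$$\Sigma(\mu)\le Cr_{\ell_0}^\beta+C\frac D\Theta\Big(\frac R{r_{\ell_1}}\Big)^{d-\beta}.\tag{3.4}$$
If $\beta>d=1$, then $\Sigma(\mu)\le C\mu(\mathcal M)r_{\ell_0}^{\beta-1}$. If $\beta=d=1$, then $\Sigma(\mu)\le Cr_{\ell_0}+o_{\mathbb P}(1)$ by Appendix A.4. In each case we finish by taking $\ell_0$ large. ∎

## 4. The critical bandwidth

In this section $\sigma=0$. Unless stated otherwise, $\beta<d$ and $\Theta\to\theta\in(0,\infty)$. Thus $a=N^{-\gamma+o(1)}$ and $D=C_0$.

### 4.1. Clusters and their neighborhoods

Call two distinct data points *twins* if their distance is at most $h\log N$. Let $n_i$ be the number of twins of $x_i$. We call $x_i$ *heavy* if $n_i\ge1$, and *light* otherwise. For $0<\delta<1<L$, put
$$G(r)=r^{-d-\beta}\mathbf 1_{[\delta,L]}(r),\qquad Z(x)=\frac1{\log N}\sum_jG\big(\rho(x,x_j)/R\big),\qquad Z_i=Z(x_i).$$
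The quantity $\theta Z_i/n_i$ will serve as the escape rate of a heavy point.

The lower tail of $Z_i$ is governed by
$$\psi_G(s)=\int_{\mathbb R^d}\big(1-e^{-sG(|z|)}\big)\,dz,\qquad s\ge0.$$
As $\delta\downarrow0$ and $L\uparrow\infty$, this increases to $\psi(s)=\omega_d\Gamma(\frac\gamma{1+\gamma})s^{1/(1+\gamma)}$. For $b,y>0$, differentiation gives
$$\sup_{s\ge0}\big(b\psi(s)-sy\big)=\Big(\frac{\kappa b^{1+\gamma}}y\Big)^{1/\gamma},\qquad\kappa=\frac1\gamma\Big[\omega_d\Gamma\Big(\frac{1+2\gamma}{1+\gamma}\Big)\Big]^{1+\gamma}.\tag{4.1}$$

For integers $n\ge1$ and $b,t>0$, define
$$F(n)=n(1-n\gamma)_+^\gamma,\qquad F_*=\max_nF(n),\qquad\chi(n,b,t)=1-n\gamma-\Big(\frac{\theta\kappa b^{1+\gamma}}{nt}\Big)^{1/\gamma}.$$
The level (1.2) is $w=\theta\kappa q_{\min}^{1+\gamma}/F_*$, and
$$\chi(n,b,t)\ \text{ has the sign of }\ tF(n)-wF_*(b/q_{\min})^{1+\gamma}.\tag{4.2}$$

**Lemma 4.1 (Counting traps).**

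*(a) There is a constant $J$ such that whp $n_i\le J$ for all $i$. Whp, $\sum_{j:\rho_{ij}>h\log N}K_{ij}=o(1)$ uniformly in $i$, and every ball of radius $R\log N$ contains at most $C$ heavy points.*

*(b) Given $n,b,t$ and $\varepsilon>0$, for all sufficiently small $\delta$ and sufficiently large $L$, whp*
$$\#\{i:\ n_i=n,\ q_i\ge b,\ \theta Z_i\le nt\}\le N^{\chi(n,b,t)+\varepsilon}.$$

*Proof.* (a) A sum $S$ of independent variables in $[0,1]$ satisfies
$$\mathbb P(S\ge t)\le(e\,\mathbb ES/t)^t.\tag{4.3}$$
Condition on $x_i$. Apply (4.3) to $n_i$, and to the sum over non-twins divided by $\Phi(\log N)$. Both have mean at most $N^{-\gamma+o(1)}$, so whp both are bounded uniformly in $i$. This proves the first two claims.

Suppose that a ball contains $2Jm$ heavy points. A greedy choice gives $m$ disjoint pairs of twins in the doubled ball. The expected number of such configurations is at most $N^{1-m\gamma+o(1)}$, which tends to zero for $m>1/\gamma$.

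(b) Condition on $x_i$, with $q_i\ge b$, and sum over the choices of $n$ twins. Since $NR^d=\log N$, normal coordinates give
$$\begin{aligned}\mathbb E\big[\mathbf 1_{n_i\ge n}N^{-sZ_i}\mid x_i\big]&\le(Ca\log^dN)^n\big(1-(b\psi_G(s)+o(1))R^d\big)^{N-1-n}\\&=N^{-n\gamma-b\psi_G(s)+o(1)}.\end{aligned}$$
The expected count is therefore at most $N^{1-n\gamma-b\psi_G(s)+snt/\theta+o(1)}$. Choose $s$ optimal in (4.1) for $y=nt/\theta$. Then choose $\delta,L$ so that $b(\psi(s)-\psi_G(s))<\varepsilon/2$, and apply Markov's inequality. ∎

The next lemma is the main estimate. It says that the resistance to leaving a deep trap comes almost entirely from the first jump.

**Lemma 4.2 (Escape from the traps).** *The escape rate is at least $w$. Given a large $A$, one may take any sufficiently small $\delta$ and sufficiently large $L$, and set*
$$t_i=\min\{A,\theta Z_i/n_i\}\ \text{ for heavy }x_i,\qquad t_i=A\ \text{ for light }x_i.$$

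*Proof.* Let $A>\max\{w,1/w\}$. By (4.2), $\chi(n,q_{\min},w-1/A)<0$ for all $n\le J$. Lemma 4.1 therefore gives (E2).

Also $\chi(n,q_{\min},A)<1-\gamma$. Hence whp at most $N^{1-\gamma-c}$ points have $t_i<A$. Each has mass at most $C/(Na)=N^{\gamma-1+o(1)}$, which gives (E3).

To prove (E1), take $L\ge L_0$, choose $r_{\ell_1}\in[LR,2LR)$, and put $\bar v=P_{\ell_1}v$. For heavy $x_i$, let $\mathcal N_i$ index the *light* points with $\delta R\le\rho_{ij}\le LR$, and set
$$W_i=\sum_{j\in\mathcal N_i}c_{ij},\qquad\tilde v_i=\frac1{W_i}\sum_{j\in\mathcal N_i}c_{ij}v_j.$$
By (E2), $Z_i$ is bounded below. By Lemma 4.1(a), heavy points contribute only $O(1/\log N)$ to $Z_i$. Since $h=o(R)$ and $q$ is uniformly continuous, we have uniformly over heavy points
$$W_i=\frac{(1+o(1))Z_i}{NR^\beta q_i^2},\qquad\mu_i\le\frac{(1+o(1))n_i}{Naq_i^2},\qquad\text{so}\quad\mu_it_i\le(1+o(1))W_i.\tag{4.4}$$

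Write $[v]^2=\sum_i\mu_it_iv_i^2$, and decompose
$$v=\bar v+(v-\bar v)\mathbf 1_{\rm light}+(v-\tilde v)\mathbf 1_{\rm heavy}+(\tilde v-\bar v)\mathbf 1_{\rm heavy}.$$

*First term.* By (2.5) and (3.4),
$$[\bar v]^2\le CA\big(r_{\ell_0}^\beta+L^{\beta-d}\big)\mathcal E_N(v)+CAr_{\ell_0}^{-d}\|v\|_N^2,\tag{4.5}$$
with $C$ independent of $A,\delta,L,\ell_0$. For the other three terms these parameters are fixed, and constants may depend on them.

*Second term.* Light points have $\mu_i=o(1)/(Na)$. By (2.4),
$$[(v-\bar v)\mathbf 1_{\rm light}]^2\le o(1)\,a^{-1}R^\beta\mathcal E_N(v)=o(1)\mathcal E_N(v).$$

*Third term.* By (4.4) and Jensen's inequality,
$$[(v-\tilde v)\mathbf 1_{\rm heavy}]^2\le(1+o(1))\sum_{i\ \rm heavy}\sum_{j\in\mathcal N_i}c_{ij}(v_i-v_j)^2\le(1+o(1))\mathcal E_N(v).$$
No edge is counted twice, because each has exactly one heavy endpoint.

*Fourth term.* Both $\tilde v_i$ and $\bar v_i$ are averages over points of $B_i=B(x_i,CLR)$, with all weights at most $C/\log N$. On $B_i$ we have $c_{jk}\ge cN^{-2}R^{-d-\beta}$. Since $\mu_i\le C/(NR^\beta)$,
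$$\mu_i(\tilde v_i-\bar v_i)^2\le\frac{C}{NR^\beta\log^2N}\sum_{x_j,x_k\in B_i}(v_j-v_k)^2\le\frac C{\log N}\sum_{x_j,x_k\in B_i}c_{jk}(v_j-v_k)^2.$$
The balls $B_i$ around heavy points have bounded overlap by Lemma 4.1(a). Hence $[(\tilde v-\bar v)\mathbf 1_{\rm heavy}]^2\le o(1)\mathcal E_N(v)$.

Altogether, $[v]\le[\bar v]+(1+o(1))\mathcal E_N(v)^{1/2}$. Take $\ell_0$ and $L$ large in (4.5), square, and apply Young's inequality to obtain (E1). ∎

### 4.2. The spectrum at the critical bandwidth

We next show that traps with rate close to $w$ do occur.

**Lemma 4.3 (Existence of traps).** *Let $\beta<d$ and fix $k$.*

*(a) If $\Theta\to\theta\in(0,\infty)$, then $\lambda_k^N\le w+o_{\mathbb P}(1)$.*

*(b) If $\Theta\to0$, then $\mu(\mathcal M)\lambda_k^N\to0$.*

*Proof.* (a) Fix $t>w$ and $n$ with $F(n)=F_*$. By (4.2) there is $b>q_{\min}$ with $\chi=\chi(n,b,t)>0$. Put $y=nt/\theta$. In an open set on which $\sup q<b$, choose at least $c_LN/\log N$ disjoint balls $B(x,LR)$. Call such a ball *good* if:

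1. $B(x,\delta R)$ contains exactly $n+1$ data points, all in $B(x,N^{-1/d})$ and within $h/\log N$ of each other;
2. $Z(x)<y+\delta$.

Temporarily replace the sample by a Poisson process of intensity $Nq$. The two conditions are then independent, and so are different balls. The first condition has probability at least
$$c\,(a/\log^dN)^ne^{-C\delta^d\log N}=N^{-n\gamma-C\delta^d-o(1)}.$$

For the second, use normal coordinates scaled by $R$, in which the intensity is at most $b\log N$. Thus $Z(x)\log N$ is stochastically dominated by a compound Poisson variable with Laplace transform $N^{-b\psi_G(s)}$. The lower bound in Cramér's theorem gives
$$\liminf_{N\to\infty}\frac{\log\mathbb P(Z(x)<y+\delta)}{\log N}\ge-\sup_{s\ge0}\big(b\psi_G(s)-sy\big)\ge-\Big(\frac{\kappa b^{1+\gamma}}y\Big)^{1/\gamma}.$$

The expected number of good balls is therefore at least $N^{\chi-C\delta^d-o(1)}$. For small $\delta$, the probability of having at most $k$ good balls is at most $\exp(-N^c)$. The Poisson process has exactly $N$ points with probability at least $cN^{-1/2}$. Hence the original sample has $k+1$ good balls whp.

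Let $x_i$ belong to the cluster in a good ball with center $x$. Then
$$\mu_i\ge\frac{(1-o(1))n}{Naq(x)^2}.$$
The sum of $c_{ij}$ over the points of $B(x,LR)$ outside the cluster is at most $(y+\delta+o(1))/(NR^\beta q(x)^2)$. By (2.3) on dyadic annuli, the sum over points outside $B(x,LR)$ is at most $CL^{-\beta}/(NR^\beta)$.

Apply the min–max principle to the span of the indicators of the $k+1$ clusters. On edges between different clusters use $(u-u')^2\le2u^2+2u'^2$, which at most doubles the last sum. We obtain
$$\lambda_k^N\le\frac\theta n\big(y+\delta+CL^{-\beta}\big)+o(1).$$
Now let $\delta\to0$, $L\to\infty$ and $t\downarrow w$.

(b) Fix $0<\varepsilon<(1-\gamma)/(1+\gamma)$, and put $h'=\max\{h,N^{-(2-\varepsilon)/d}\}$. Repeat the construction with $n=1$, with $h'$ in place of $h/\log N$, and without condition 2. The expected number of good balls is at least $N^{\varepsilon-C\delta^d-o(1)}$, so for small $\delta$ there are $k+1$ of them whp.

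Each of these pairs has mass at least $ch^\beta N^{-2}h'^{-d-\beta}$. Its indicator has energy at most $C_\delta/(NR^\beta)$. By min–max and Lemma 3.1(c),
$$\mu(\mathcal M)\lambda_k^N=O_{\mathbb P}\big(Nh'^{d+\beta}R^{-\beta}\bar h^{-\beta}\big).$$
The expression in parentheses equals $\Theta$ if $h'=h$, and is at most $N^{\gamma-1+\varepsilon(1+\gamma)}$ otherwise. Both tend to zero. ∎

**Theorem 4.4 (Critical spectrum).** *Let $\sigma=0$ and $\beta<d$, and suppose that $Nh^d(N/\log N)^{\beta/d}\to\theta\in(0,\infty)$. With $w$ as in (1.2), for every fixed $k$,*
$$\lambda_k^N\to\min\{\lambda_k,w\}.$$

*(a) If $\lambda_k<w$, then $\varphi_k$ converges with weight $m_0$.*

*(b) If $\lambda_k>w$ and $w\notin\{\lambda_j\}_j$, then $\|\varphi_k\|_N\to0$. Moreover, for each $\varepsilon>0$, whp there is a set $V$ of at most $N^\varepsilon$ data points such that*
$$\mu(\varphi_k^2\mathbf 1_V)\ge(1-\varepsilon)\mu(\varphi_k^2),$$
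*and every $x_i\in V$ satisfies $F(n_i)=F_*$ and $q_i<q_{\min}+\varepsilon$.*

*Proof.* Since $Na\to\infty$, Lemma 3.1(a) gives $\mu(g)\to m_0\int g$. Lemmas 3.3, 4.2 and 4.3(a) then prove everything except the statement about $V$.

By (4.2), we can choose $t>w$ so close to $w$ that, for every $n\le J$,
$$\chi(n,q_{\min},t)<\varepsilon/2,\qquad\chi(n,q_{\min}+\varepsilon,t)<0,$$
and also $\chi(n,q_{\min},t)<0$ whenever $F(n)<F_*$. Take $A>t$. In Lemma 4.2, choose $\delta,L$ so that Lemma 4.1(b) also applies to these finitely many triples, with a small enough error in the exponent. Then $V=\{x_i:t_i\le t\}$ has the required size and properties.

Let $u$ be $\varphi_k$ rescaled so that $\mu(u^2)=1$. Since $\|u\|_N\to0$, (E1) and (E2) give
$$w-1/A+(t-w)\,\mu(u^2\mathbf 1_{V^c})\le(1+1/A)w+o_{\mathbb P}(1).$$
Taking $A$ large completes the proof. ∎

### 4.3. The sharp threshold

**Theorem 4.5 (Smallest bandwidth).** *Let $\sigma=0$, $d\ge1$, $0<\beta<2$ and $h\to0$. The map is consistent if and only if $h/h_c\to\infty$.*

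*Proof.* Sufficiency is Theorem 3.5. For necessity, pass to a subsequence along which $h/h_c$ has a finite limit. The cases $d=1\le\beta$ are treated in Appendix A.5, so assume $\beta<d$. Then $\Theta\to\theta\in[0,\infty)$.

If $\theta>0$, Theorem 4.4 contradicts consistency, because $\lambda_k\to\infty$ as $k\to\infty$.

If $\theta=0$, Lemma 4.3(b) gives $\mathcal E_N(\varphi_1)=\mu(\mathcal M)\lambda_1^N\to0$. By (2.4), $\|\varphi_1-P_0\varphi_1\|_N\to0$. The normalized eigenfunctions for $\lambda_1$ form a compact set of nonconstant functions in a finite-dimensional space, so $\varphi_1$ does not converge to them. ∎

## 5. Application to the fractional diffusion maps algorithm

### 5.1. Estimated distances and densities

In practice $\rho$ and $q$ must be estimated. Only their relative errors matter, however small $h$ is.

**Theorem 5.1 (Estimated inputs).** *The theorems of Sections 3 and 4 remain true if $\rho_{ij}$, $q_i$ and $\sigma(x_i)$ are replaced by estimates whose largest relative error tends to zero in probability. The distance estimates must be symmetric. All estimates may depend on the same data.*

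*Proof.* We have $\Phi((1+\xi)s)/\Phi(s)=1+O(|\xi|)$ uniformly in $s\ge0$. Thus every $c_{ij}$ and $\mu_i$ changes by a uniform factor $1+o_{\mathbb P}(1)$. By min–max, so does every eigenvalue.

Along subsequences on which the errors vanish almost surely, Lemmas 2.2 and 2.3 and the weak limits of the measures are unaffected. Conditions (E1)–(E3) persist with $2/A$ in place of $1/A$. The arguments for the eigenvectors use only these facts. ∎

For an isometrically embedded manifold, suitable estimates are obtained from an auxiliary radius $r\to0$ with $r/R\to\infty$, such as $r=R\log N$.

For the distances, join points at Euclidean distance at most $r$. By [18, Main Theorem A], the ratio of graph distance to geodesic distance tends to one uniformly when $r\to0$ and the covering radius of the sample is $o(r)$. By (2.3), the covering radius is $O(R)$.

For the density, use the Gaussian estimate of width $r$. It converges uniformly at the data points, by continuity of $q$, Bernstein's inequality and a union bound.

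The auxiliary radius must be kept separate from $h$. The text of [1, Section 4] allows this, but its Algorithm 1 sets $r=h$. At the small bandwidths considered here, that choice would disconnect the shortest-path graph.

### 5.2. Example 1: Circle

On the unit circle $m_0=2/\beta$. The eigenfunctions are the Fourier modes, with eigenvalues
$$\lambda_{2j-1}=\lambda_{2j}=\beta j^\beta\int_0^{j\pi}\frac{1-\cos u}{u^{1+\beta}}\,du.$$
These are asymptotic to a constant multiple of the spectral values $j^\beta$, but not equal to one. For the exponents $\beta=\frac12,1,\frac32$ tested in [1], the zero-diagonal thresholds are, respectively,
$$h_c=N^{-3/2}\sqrt{\log N},\qquad h_c=N^{-2}\log N,\qquad h_c=N^{-2}.$$
The last is the order of the distance between the closest two points in the whole sample.

### 5.3. Example 2: Sphere

For uniform data on the unit sphere $S^2$, the threshold is $h_c=N^{-1/2}(\log N/N)^{\beta/4}$. When $\beta=1$, the deepest traps are pairs, and
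$$w=2^{-3/2}\,\Gamma(4/3)^{3/2}\,\theta\approx0.298\,\theta.$$
When $\beta=\frac12$, the values $F(1),F(2),F(3)$ are approximately $0.93$, $1.68$ and $2.12$, and $F(n)=0$ for $n\ge4$. The spurious eigenvectors then concentrate on clusters of four points, although pairs are far more numerous.

## 6. Conclusion and future work

The energy of a fractional diffusion map converges for every sequence $h\to0$. The lower limit on the bandwidth comes entirely from the row normalization. It is $N^{-1/d}$ with the unit diagonal and $h_c$ with the zero diagonal, and it disappears with the choice leading to (3.3).

Our results concern fixed eigenvalue indices and give no convergence rates. For $d=1\le\beta$ we have located the threshold but have not identified the limit at it. It also remains open whether each spurious eigenvector in Theorem 4.4 concentrates on a single cluster.

## Appendix A. Proofs of technical lemmas

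### A.1. Proof of Lemma 2.2

Within a cell of $\mathcal Q_{\ell_1}$ we have $c_{ij}\ge cN^{-2}r_{\ell_1}^{-d-\beta}$. Hence
$$\|v-P_{\ell_1}v\|_N^2=\sum_Q\frac1{2N\,N(Q)}\sum_{x_i,x_j\in Q}(v_i-v_j)^2\le Cr_{\ell_1}^\beta\mathcal E_N(v).$$

Put $e_\ell=N^{-2}r_\ell^{-d-\beta}\sum_{\rho_{ij}\le Cr_\ell}(v_i-v_j)^2$. Since $r_{\ell_1}\ge h$, summing a geometric series for each pair gives $\sum_{\ell\le\ell_1}e_\ell\le C\mathcal E_N(v)$. Jensen's inequality, applied to each cell and its parent, gives
$$\nu\big((P_\ell v-P_{\ell-1}v)^2\big)\le Cr_\ell^{\beta-d}e_\ell\max_{Q\in\mathcal Q_\ell}\nu(Q).$$
Sum the square roots over $\ell_0<\ell\le\ell_1$ and apply Cauchy–Schwarz. Since $\max|P_{\ell_0}v|^2\le Cr_{\ell_0}^{-d}\|v\|_N^2$, this proves (2.5). Combining (2.4) and (2.5) gives (2.6). ∎

### A.2. Proof of Lemma 2.3

Let $\mathcal E_N^s$ and $\mathcal E^s$ be the energies with kernel $(s+\rho)^{-d-\beta}$.

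(a) For fixed rational $s>0$ and large $N$, we have $\mathcal E_N^s\le\mathcal E_N\le\mathcal E_N^0$. Since $\rho^{2-d-\beta}$ is integrable, the strong law for U-statistics applies to both bounds at any $g\in C^1$. Letting $s\downarrow0$ proves (a) on a countable dense subset of $C^1$. The same strong law gives $\mathcal E_N(g)\le C\operatorname{Lip}(g)^2$ for large $N$, simultaneously for all $g$. This extends (a) to all of $C^1$.

(b) Almost surely, (2.3) holds for all large $N$. By a diagonal argument, $P_\ell u_N$ converges to a step function $f_\ell$ for each $\ell$. By (2.4), $\|u_N-P_\ell u_N\|_N\le Cr_\ell^{\beta/2}$. Thus $(f_\ell)$ is Cauchy in $L^2(q)$, and its limit $f$ satisfies the first assertion.

For rational $s>0$, we have $\mathcal E_N^s(v)\le C_s\|v\|_N^2$, and $\mathcal E_N^s\to\mathcal E^s$ on step functions by the strong law. Hence $\mathcal E_N^s(u_N+tg)\to\mathcal E^s(f+tg)$ for all real $t$. Monotone convergence gives
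$$\liminf\mathcal E_N(u_N+tg)\ge\mathcal E(f+tg).$$
Taking $t=0$ shows that $f\in H^{\beta/2}$. Expanding the squares and using (a) gives
$$\liminf\,2t\big(\mathcal E_N(u_N,g)-\mathcal E(f,g)\big)\ge-C$$
for all $t$. Letting $t\to\pm\infty$ proves the second assertion. ∎

### A.3. Proof of Lemma 3.1

(a) In normal coordinates, $h^{-d}\int\Phi(\rho(x,y)/h)\,dy\to m_0$ uniformly in $x$. This gives the mean.

Up to the factor $1-1/N$, $\mu^\circ(g)$ is a U-statistic with kernel $h^{-d}g(x)\Phi(\rho(x,y)/h)/(q(x)q(y))$. This kernel has second moment at most $Ch^{-d}\int g^2$. By Cauchy–Schwarz, its two conditional expectations have second moments at most $C\int g^2$. The variance bound follows.

(b) Given $x_i$, the row sum has mean at most $Ca$. The first claim follows from (4.3) and a union bound.

For the second, let $Y_j=\min\{D,\sum_{i<j}\mathbf 1_Q(x_i)K_{ij}\}$, and let $Y_j'$ be its conditional mean given $x_1,\dots,x_{j-1}$. Then $\sum_jY_j'\le CaN(Q)$. The inequality $e^u\le1+2u$ on $[0,1]$ gives
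$$\mathbb E\exp\Big(D^{-1}\sum_j(Y_j-2Y_j')\Big)\le1.$$
Hence $\sum_jY_j\le CaN(Q)+2D\log N$, except with probability $N^{-2}$. Reversing the order of the sample handles the pairs with $i>j$.

There are $O(N)$ cells, and whp the truncation at $D$ is never active. Dividing by $Na$ and using (2.3) proves the claim.

(c) Except with probability $C\eta^d$, no pair is closer than $\eta N^{-2/d}$. Pairs farther apart than this contribute at most $Ch^\beta(h+\eta N^{-2/d})^{-\beta}$ to $\mathbb E\mu^\circ(\mathcal M)$. Apply Markov's inequality. ∎

### A.4. Proof of Theorem 3.5 for $\beta=d=1$

Here $h<R$, so $D\le C\log N$. Put $\zeta=1/(N^2h)$, so that $\zeta\log N=1/\Theta\to0$. We must bound $\Sigma(\mu)=\sum_\ell\max_Q\mu(Q)$, a sum over $O(\log N)$ levels.

If $\zeta\le\log^{-4}N$, Lemma 3.1(b) gives $\Sigma(\mu)\le Cr_{\ell_0}+C\zeta\log^3N$, which suffices. Assume now that $\zeta>\log^{-4}N$.

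There are $O(\log\log N)$ levels with $r_\ell\ge\log^{-20}N$. At each of them, summing the variances in Lemma 3.1(a) gives
$$\mathbb E\max_Q|\mu(Q)-\mathbb E\mu(Q)|\le C\zeta^{1/2}.$$
These levels therefore contribute at most $Cr_{\ell_0}+o_{\mathbb P}(1)$.

For the finer levels, call a pair close if its distance is at most $h\log^2N$. The other pairs have expected total mass $O(\log^{-2}N)$. The probability that two distinct close pairs meet a common cell of one of these levels is at most
$$C(N^2h\log^2N)^2\log^{-20}N+CN^3h^2\log^4N\to0.$$
Thus $\mu(Q)\le C\zeta+O_{\mathbb P}(\log^{-2}N)$ simultaneously for all such cells. The finer levels contribute $o_{\mathbb P}(1)$. ∎

### A.5. Proof of Theorem 4.5 for $d=1\le\beta$

**The case $\beta=1$.** Here $\Theta=N^2h/\log N$ is bounded. Put $h'=\max\{h,N^{-2}\log^{1/4}N\}$, and fix $k+1$ separated arcs. In each arc, the number of pairs at distance at most $h'$ has mean comparable to $N^2h'\to\infty$ and variance $O(N^2h')$. So whp each arc contains such a pair. Its mass is at least $ch/(Nh')^2$.

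Let $x$ be one point of such a pair. For a small fixed $r>0$, put
$$g(y)=\frac{\log_+\big(r/\max\{\rho(x,y),R\}\big)}{\log(r/R)}.$$
These $k+1$ functions have disjoint supports, and each equals one on its pair.

Sort the data into $O(\log N)$ classes according to $\max\{\rho(x,x_i),R\}\in[2^nR,2^{n+1}R)$. By (2.3), class $n$ has at most $CN2^nR$ points. For points in classes $n\le n'$,
$$\frac{(g_i-g_j)^2}{\rho_{ij}^2}\le\frac{C(1+n'-n)^2}{(2^{n'}R\log N)^2}.$$
Consequently
$$\mathcal E_N(g)\le\frac C{\log^2N}\sum_{n\le n'}(1+n'-n)^22^{n-n'}\le\frac C{\log N}.$$
Each edge meets at most two of the supports. By min–max, whp
$$\lambda_k^N\le\frac{CN^2h'^2}{h\log N},$$
with $C$ independent of $k$.

Along a subsequence with $h'=h$, this reads $\lambda_k^N\le C\Theta$, which contradicts consistency for large $k$. Along a subsequence with $h'>h$, Lemma 3.1(c) gives $\mu(\mathcal M)\lambda_1^N=O_{\mathbb P}(\log^{-1/2}N)$. This contradicts consistency as in Section 4.3.

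**The case $\beta>1$.** Here $N^2h$ is bounded. Apply (2.6) to $v-P_0v$, with $\nu=\delta_{x_i}$, $\ell_0=0$ and $r_{\ell_1}\in[L_0R,2L_0R)$. Using (2.4) and $NR^\beta\to0$, we obtain
$$\max_i|v_i-P_0v|^2\le C\mathcal E_N(v).$$
Since $\mu(\varphi_1)=0$, it follows that $\lambda_1^N\ge c/\mu(\mathcal M)$ whp.

We also have $\mu(\mathcal M)\le CY$, where $Y=\sum_{i<j}(N^2\rho_{ij})^{-1-\beta}$. For fixed $s>0$,
$$\mathbb E\Big[\exp\Big(-s\sum_{i:\,i<j}(N^2\rho_{ij})^{-1-\beta}\Big)\,\Big|\,x_1,\dots,x_{j-1}\Big]\ge1-\frac{Cs^{1/(1+\beta)}}N.$$
Iterating over $j$, and using $\mathbb P(Y\le\eta)\ge\mathbb Ee^{-sY}-e^{-s\eta}$, we get
$$\liminf_{N\to\infty}\mathbb P(Y\le\eta)\ge e^{-Cs^{1/(1+\beta)}}-e^{-s\eta}.$$
For any $\eta>0$, the right side is positive when $s$ is large. Taking $\eta$ small shows that $\lambda_1^N>2\lambda_1$ with probability bounded away from zero. ∎
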